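\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gem}{Gem}
\DeclareMathOperator{\new}{New}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{\bf A short proof of the Bajbar--Sekiguchi\\ coercivity criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the sufficient condition of Bajbar and
Sekiguchi for coercivity of a polynomial $f\in\R[x]$ in terms of its Newton
polytope at infinity. The proof bounds $f$ from below, on all of $\R^n$, by a
function of the sum of the vertex monomials. It needs only the
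arithmetic-geometric mean inequality and the description of a polytope by
finitely many linear inequalities. The same estimate yields the posynomial
condition for coercivity and the characterization of coercive circuit
polynomials due to the same authors.
\end{abstract}

\section{Introduction}\label{sec:intro}

A polynomial $f\in\R[x]=\R[x_1,\dots,x_n]$ is \emph{coercive} if
$f(x)\to+\infty$ as $\|x\|\to+\infty$. Such a polynomial attains its minimum on
every nonempty closed set, and coercivity also enters criteria for the global
invertibility of polynomial maps (see, e.g., \cite{BS2}). Bajbar and Stein
\cite{BS} showed that coercivity can often be read off from the Newton polytope
at infinity. Building on their work, Bajbar and Sekiguchi \cite[Th.~2.2]{BSe}
found a sufficient condition with one inequality for each nonzero vertex of this
polytope. The purpose of this note is to prove their theorem directly.

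The rest of this section fixes the notation and reviews earlier work. In
Section~\ref{sec:main}, Lemma~\ref{lem:R} and Theorem~\ref{thm:main} contain the
complete proof. Theorems~\ref{thm:posy} and~\ref{thm:circ} then recover the two
other theorems proved in \cite{BSe}. Section~\ref{sec:fin} compares the argument
with the original one.

Write $f(x)=\sum_{\alpha\in A(f)}f_\alpha x^\alpha$, where
$A(f)\subseteq\N_0^n$ consists of the exponents with $f_\alpha\ne0$. The
\emph{Newton polytope at infinity} of $f$ is
\[
P=\new_\infty(f):=\conv\bigl(A(f)\cup\{0\}\bigr).
\]
Its vertex set $V_0(f)$ contains the origin, and we put
$V(f):=V_0(f)\setminus\{0\}$. As in \cite{BS}, we consider the conditions
\begin{gather}
V(f)\subseteq2\N_0^n,\tag{C1}\label{c1}\\
f_\alpha>0\quad\text{for all }\alpha\in V(f),\tag{C2}\label{c2}\\
2k_1e_1,\dots,2k_ne_n\in V(f)\quad\text{for some integers }k_1,\dots,k_n\ge1,
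\tag{C3}\label{c3}
\end{gather}
where $e_1,\dots,e_n$ are the standard unit vectors.

\begin{definition}[\cite{BS}]
The \emph{gem} $\gem(f)$ is the union of those faces of $P$ which do not contain
the origin. The sets of \emph{gem degenerate} and of \emph{remaining} exponents
are
\[
D(f):=\bigl(A(f)\setminus V(f)\bigr)\cap\gem(f),\qquad
R(f):=\bigl(A(f)\setminus V(f)\bigr)\setminus\gem(f).
\]
If $D(f)=\emptyset$, then $f$ is called \emph{gem regular}.
\end{definition}

Thus $A(f)$ is the disjoint union of $V(f)$, $D(f)$ and $R(f)$.

\begin{definition}
A \emph{map of barycentric coordinates} of $f$ is a map
$\lambda:D(f)\times V_0(f)\to[0,1]$ with
\[
\sum_{\alpha\in V_0(f)}\lambda(\beta,\alpha)=1\quad\text{and}\quad
\sum_{\alpha\in V_0(f)}\lambda(\beta,\alpha)\,\alpha=\beta
\qquad\text{for all }\beta\in D(f).
\]
\end{definition}

In \cite[Def.~1.5]{BSe} the coordinates are also required to be \emph{minimal},
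meaning that for each $\beta$ the vertices of positive weight are affinely
independent. We do not need this requirement.

To treat even and non-even exponents together, we put for $\beta\in A(f)$
\[
c_\beta:=\begin{cases}
-\min\{0,f_\beta\}&\text{if }\beta\in2\N_0^n,\\
|f_\beta|&\text{otherwise.}
\end{cases}
\]
Then $c_\beta\ge0$, and
\begin{equation}\label{eq:c}
f_\beta x^\beta\ \ge\ -c_\beta\,|x^\beta|\qquad\text{for all }x\in\R^n.
\end{equation}

The only earlier proof of Theorem~\ref{thm:main} known to us is the one in
\cite{BSe}. It rests on three earlier results: a characterization of $D(f)$ by
convex representations \cite[Prop.~2.24]{BS}, a growth estimate for gem regular
polynomials along sequences \cite[Prop.~3.1]{BS}, and the non-negativity
criterion for circuit polynomials of Iliman and de Wolff \cite{IdW}. None of
these is invoked below.

The ideas behind our estimates do have predecessors. The use of the
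arithmetic-geometric mean inequality to certify non-negativity was developed by
Reznick \cite{Rez}. Charging a term to the vertices in proportion to its
barycentric coordinates is the device of \cite{BSe}. For non-negativity it
appears earlier, for simplices, in \cite[Cor.~2.5]{GM} and
\cite[Cor.~3.2]{IdW2}, following Lasserre \cite{Las}. The idea that the terms
off the gem are of lower order than the vertex terms underlies
\cite[Prop.~3.1]{BS}, and it is classical in the theory of differential
operators (see \cite{Mik,GV}). Our contribution is the short route to the
theorem.

\section{Main results}\label{sec:main}

Let $f$ satisfy \eqref{c1}. We compare all terms of $f$ with the polynomial
\[
S(x):=\sum_{\alpha\in V_0(f)}x^\alpha=1+\sum_{\alpha\in V(f)}x^\alpha,
\]
whose summands are non-negative. For $z\in P$ put
$|x|^z:=\prod_{i=1}^n|x_i|^{z_i}$, with $0^0:=1$. Every $z\in P$ is a convex
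combination $z=\sum_{\alpha\in V_0(f)}\mu_\alpha\alpha$, and for any such
representation the weighted arithmetic-geometric mean inequality gives
\begin{equation}\label{eq:amgm}
|x|^z=\prod_{\alpha\in V_0(f)}(x^\alpha)^{\mu_\alpha}
\ \le\ \sum_{\alpha\in V_0(f)}\mu_\alpha x^\alpha\ \le\ S(x)
\qquad\text{for all }x\in\R^n.
\end{equation}
Here $z$ need not be a lattice point. This is useful because a remaining
exponent can be stretched a little without leaving $P$.

\begin{lemma}\label{lem:R}
If $f$ satisfies \eqref{c1}, then there is some $t>1$ with
$|x^\beta|\le S(x)^{1/t}$ for all $\beta\in R(f)$ and all $x\in\R^n$.
\end{lemma}

\begin{proof}
Describe $P$ by finitely many inequalities $a^\top z\le b$
\cite[Th.~1.1]{Zie}, and let $\beta\in R(f)$. An inequality which is tight at
$\beta$ defines a face containing $\beta$. Since $\beta\notin\gem(f)$, this face
contains the origin, so $b=0$ and the inequality holds at every multiple of
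$\beta$. An inequality which is strict at $\beta$ holds at $t\beta$ for all $t$
close to $1$. As $R(f)$ is finite, some $t>1$ thus satisfies $t\beta\in P$ for
all $\beta\in R(f)$, and \eqref{eq:amgm} gives
$|x^\beta|^t=|x|^{t\beta}\le S(x)$.
\end{proof}

By the definition of $c_\beta$, the hypothesis \eqref{eq:main} below is exactly
inequality (2.2) of \cite{BSe}.

\begin{theorem}[Sufficient condition for coercivity, {\cite[Th.~2.2]{BSe}}]
\label{thm:main}
Suppose that $f\in\R[x]$ satisfies \eqref{c1}--\eqref{c3} and that, for some map
of barycentric coordinates $\lambda$,
\begin{equation}\label{eq:main}
f_\alpha\ >\ \sum_{\beta\in D(f)}c_\beta\,\lambda(\beta,\alpha)
\qquad\text{for all }\alpha\in V(f).
\end{equation}
Then $f$ is coercive.
\end{theorem}

\begin{proof}
For $\alpha\in V_0(f)$ let $h_\alpha$ denote the sum in \eqref{eq:main}. Put
$\varepsilon:=\min_{\alpha\in V(f)}(f_\alpha-h_\alpha)>0$ and
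$K:=\sum_{\beta\in R(f)}c_\beta$. We use \eqref{eq:c}, and then bound
$|x^\beta|$ by the first inequality of \eqref{eq:amgm} with
$\mu_\alpha=\lambda(\beta,\alpha)$ if $\beta\in D(f)$, and by Lemma~\ref{lem:R}
if $\beta\in R(f)$. For all $x\in\R^n$ this yields
\begin{align}
f(x)\ &\ge\ \sum_{\alpha\in V(f)}f_\alpha x^\alpha
-\sum_{\beta\in D(f)}c_\beta|x^\beta|-\sum_{\beta\in R(f)}c_\beta|x^\beta|
\notag\\
&\ge\ \sum_{\alpha\in V(f)}(f_\alpha-h_\alpha)\,x^\alpha-h_0-K\,S(x)^{1/t}
\notag\\
&\ge\ \varepsilon\,\bigl(S(x)-1\bigr)-h_0-K\,S(x)^{1/t}.\label{eq:bound}
\end{align}
By \eqref{c3} we have $S(x)\ge\sum_{i=1}^nx_i^{2k_i}\to+\infty$ as
$\|x\|\to+\infty$. Since $1/t<1$, the bound \eqref{eq:bound} tends to $+\infty$
as well.
\end{proof}

\begin{example}
Let $f(x,y)=x^2+y^2+x^4y^4+axy+bx^3y^2$ with $a,b\ne0$. Then
$V(f)=\{(2,0),(0,2),(4,4)\}$ and $S=1+x^2+y^2+x^4y^4$. The exponent $(3,2)$ is
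the midpoint of the edge from $(2,0)$ to $(4,4)$, so it is gem degenerate. The
exponent $(1,1)$ is also the midpoint of two nonzero vertices, but it lies in
the interior of $P$ and can be stretched by $t=4$. For $|b|<2$ the estimate
\eqref{eq:bound} reads
\[
f\ \ge\ \bigl(1-\tfrac12|b|\bigr)(S-1)-|a|\,S^{1/4},
\]
and $f$ is coercive whatever the value of $a$.
\end{example}

We now turn to the two other theorems of \cite{BSe}. Let $f$ satisfy
\eqref{c2}, let $\lambda$ be a map of barycentric coordinates, and for
$\beta\in D(f)$ put $W_\beta:=\{\alpha\in V_0(f)\mid\lambda(\beta,\alpha)>0\}$.
Every face of $P$ containing $\beta$ contains $W_\beta$, and one of these faces
misses the origin. Hence $W_\beta\subseteq V(f)$, and the \emph{circuit number}
(cf.\ \cite{IdW})
\[
\Theta_\beta:=\prod_{\alpha\in W_\beta}
\left(\frac{f_\alpha}{\lambda(\beta,\alpha)}\right)^{\lambda(\beta,\alpha)}
\]
is positive. In \cite{BSe} the next result is obtained by eliminating auxiliary
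weights from \cite[Th.~3.4]{BS}. It can be proved without introducing them.

\begin{theorem}[Posynomial condition, {\cite[Th.~2.4]{BSe}}]\label{thm:posy}
Suppose that $f\in\R[x]$ satisfies \eqref{c1}--\eqref{c3} and that
$\sigma:=\sum_{\beta\in D(f)}c_\beta/\Theta_\beta<1$ for some map of barycentric
coordinates. Then $f$ is coercive.
\end{theorem}

\begin{proof}
For $\beta\in D(f)$ the arithmetic-geometric mean inequality gives
\[
\Theta_\beta\,|x^\beta|=\prod_{\alpha\in W_\beta}
\left(\frac{f_\alpha x^\alpha}{\lambda(\beta,\alpha)}\right)^{\lambda(\beta,\alpha)}
\le\ \sum_{\alpha\in W_\beta}f_\alpha x^\alpha
\ \le\ \sum_{\alpha\in V(f)}f_\alpha x^\alpha.
\]
With $K$ as before and
$\varepsilon:=(1-\sigma)\min_{\alpha\in V(f)}f_\alpha>0$, we obtain from
\eqref{eq:c} and Lemma~\ref{lem:R} that
\[
f(x)\ \ge\ (1-\sigma)\sum_{\alpha\in V(f)}f_\alpha x^\alpha-K\,S(x)^{1/t}
\ \ge\ \varepsilon\,\bigl(S(x)-1\bigr)-K\,S(x)^{1/t}.
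\]
Again the right-hand side tends to $+\infty$ as $\|x\|\to+\infty$.
\end{proof}

A \emph{circuit polynomial} \cite{IdW} has the form
\[
f(x)=\sum_{j=0}^rf_{\alpha(j)}x^{\alpha(j)}+f_\beta x^\beta,\qquad 1\le r\le n,
\]
where $\alpha(0),\dots,\alpha(r)\in2\N_0^n$ are affinely independent, all
$f_{\alpha(j)}$ are positive, $f_\beta\neq0$, and
$\beta=\sum_j\lambda_j\alpha(j)$ with positive $\lambda_j$ of sum one. Its
circuit number is $\Theta:=\prod_j(f_{\alpha(j)}/\lambda_j)^{\lambda_j}$. The
inequality $c_\beta<\Theta$ means $f_\beta>-\Theta$ if $\beta\in2\N_0^n$, and
$|f_\beta|<\Theta$ otherwise.

\begin{theorem}[Coercive circuit polynomials, {\cite[Th.~2.6]{BSe}}]
\label{thm:circ}
A circuit polynomial $f$ is coercive if and only if it satisfies
\eqref{c1}--\eqref{c3} and either
\begin{itemize}
\item[(a)] $r=n$, or
\item[(b)] $r=n-1$ and $c_\beta<\Theta$.
\end{itemize}
\end{theorem}

\begin{proof}
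Since $V(f)\subseteq\{\alpha(0),\dots,\alpha(r)\}$, the conditions \eqref{c1}
and \eqref{c2} always hold. If $f$ is coercive, it is not constant on any
coordinate axis, so $P$ meets each axis in a segment of positive length. This
segment is a face of $P$, because $P$ lies in the non-negative orthant. Its
nonzero endpoint therefore belongs to $V(f)$, and \eqref{c3} follows. Hence we
may assume \eqref{c3} in both directions. Then $r+1\ge|V(f)|\ge n$, which leaves
two cases.

Let $r=n$, and let $G$ be a face of $P$ with $0\notin G$. The point $\beta$ is
interior to the simplex $\Delta:=\conv\{\alpha(0),\dots,\alpha(n)\}\subseteq P$,
so $\beta\notin G$. The vertices of $G$ lie in $V(f)$, so $G\subseteq\Delta$.
Any $\alpha(j)\in G$, being a vertex of $\Delta$, is thus a vertex of $G$ and
lies in $V(f)$. This shows $D(f)=\emptyset$, and $f$ is coercive by
Theorem~\ref{thm:main}.

Let $r=n-1$. Then the $\alpha(j)$ are the vectors $2k_ie_i$ in some order, and
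$\beta$ lies on the facet of the simplex $P$ opposite to the origin. So
$D(f)=\{\beta\}$, and Theorem~\ref{thm:posy} shows that $f$ is coercive if
$c_\beta<\Theta$. If $c_\beta\ge\Theta$, we evaluate $f$ on the curve used in
\cite{BSe}. For $s>0$ the equations
\[
f_{\alpha(j)}x^{\alpha(j)}=\lambda_js,\qquad j=0,\dots,n-1,
\]
determine $|x_1|,\dots,|x_n|$, which tend to $+\infty$ with $s$, and they imply
$|x^\beta|=s/\Theta$. Since $c_\beta>0$, either $f_\beta<0$ or $\beta$ has an
odd entry, so the signs of the $x_i$ can be chosen to give equality in
\eqref{eq:c}. Then $f(x)=s\,(1-c_\beta/\Theta)\le0$ for all $s>0$, and $f$ is
not coercive.
\end{proof}

\section{Final remarks}\label{sec:fin}

The proof of Theorem~\ref{thm:main} in \cite{BSe} splits $f$ into a gem regular
polynomial, which is estimated along sequences, and a second polynomial, which
is bounded below by a sum of non-negative circuit polynomials. Here no such
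splitting is needed, and the single inequality \eqref{eq:amgm} does the work of
the three results quoted there. Applied at $\beta\in D(f)$, it replaces the
criterion for circuit polynomials. Applied at $t\beta$ with $\beta\in R(f)$, it
replaces \cite[Prop.~3.1]{BS}. The inclusion $t\beta\in P$ amounts to one
implication of \cite[Prop.~2.24]{BS}, and we read it off from the inequalities
defining $P$. The other implication says that $\lambda(\beta,0)=0$ for
$\beta\in D(f)$. It is not needed for Theorem~\ref{thm:main}, since a weight at
the origin could only contribute the constant $h_0$.

The argument also gives slightly more than the original statement. The
barycentric coordinates need not be minimal, and \eqref{eq:bound} is an explicit
lower bound on all of $\R^n$. Since $x_i^{2k_i}\le S(x)$, it provides a box
containing any given lower level set of $f$ by solving one inequality in the
single variable $S$.

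\end{document}
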